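# An Elementary Proof of the Softmin Discrete Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Gilet, Guyomard, Destercke and Fillatre (2024): suitable priors make the softmin classifier an equalizer whose largest class-conditional risk is at most that of the deterministic discrete minimax classifier. The original proof finds these priors by a Poincaré–Miranda argument. Here they are obtained by minimizing one explicit log-sum-exp function, whose partial derivatives are proportional to the class-conditional risks. The only existence theorem needed is that a continuous function attains its extrema on a compact set. No fixed point, separation, duality or minimax theorem is used. The proof works under a weaker assumption and gives an explicit range of acceptable temperatures.

**Keywords** Minimax classifier · Equalizer rule · Randomized decision rule · Log-sum-exp potential

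## 1 Introduction

In applications such as medical diagnosis, a classifier must be reliable on every class, including the rare ones. Let $\mathcal Y=\{1,\dots,K\}$, $K\ge2$, be the set of labels, and let $L_{kl}\ge 0$ be the cost of answering $l$ when the true label is $k$.

### 1.1 Imbalanced classes and prior probability shifts

Write $\hat R_k(\delta)$ for the empirical risk of a possibly randomized classifier $\delta$ on class $k$. Under priors $\pi$ in the simplex $\mathbb S=\{\pi\in[0,1]^K:\sum_k\pi_k=1\}$, its average risk is

$$\hat r(\pi,\delta)=\sum_{k\in\mathcal Y}\pi_k\hat R_k(\delta).\tag{1}$$

A shift of the priors can raise this risk up to $\max_k\hat R_k(\delta)$. The rule $\delta$ is an *equalizer* if $\hat R_1(\delta)=\dots=\hat R_K(\delta)$, in which case shifts have no effect.

### 1.2 Minimax criterion

Minimizing $\max_k\hat R_k(\delta)$ is a classical problem of decision theory (Ferguson, 1967). For discrete observations, Fillatre (2017) solves it by linear programming, and the solution equalizes the risks of the classes with positive least favorable prior. Gilet et al. (2020) study a deterministic version on a partitioned feature space, which need not be an equalizer.

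Gilet et al. (2024) randomize this classifier with a softmin. Their Theorem 1, together with their Lemma 1 and Corollary 1, provides a softmin equalizer whose largest risk is no worse. This is the result we prove again. References to its numbering follow the preprint version.

### 1.3 Log-sum-exp potentials

Our main tool is well known. Minimizing a log-sum-exp function gives a proof of Gordan's theorem of the alternative (Borwein and Lewis, 2006, Section 2.2). Our potential is, up to a negative factor, the entropic smoothing of the Bayes risk in the sense of Nesterov (2005).

The closest work in method is that of Chzhen et al. (2025, Section 3). They obtain softmax classifiers satisfying prescribed linear constraints by minimizing a log-sum-exp dual, whose gradient is minus the vector of constraint values. Their derivation uses Slater's condition and Sion's minimax theorem. Zhang et al. (2026) use a similar dual under fairness constraints. The contribution here is to apply this gradient identity to the priors of the softmin rule, where it proves the equalizer theorem directly.

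### 1.4 Contributions and organization of the paper

- Section 2 sets the framework, identifies the difficult steps of the original proof and states the assumptions.
- Section 3 replaces these steps by one inequality and one derivative, and deduces the theorem. The supporting proofs, in Appendices A.1 to A.4, take a few lines each.
- Section 4 examines the boundary assumption on two examples.
- Section 5 concludes.

Subsection 3.3 and Section 4 are complements, which the proof of the theorem does not use.

## 2 Interest of a new proof

This section recalls the setting of Gilet et al. (2024) and explains what is to be simplified.

### 2.1 Classifying on a partition

The feature space is divided into $T$ regions, called profiles and indexed by $\mathcal T=\{1,\dots,T\}$. Let $\hat p_{kt}$ be the fraction of the training samples of class $k$ that have profile $t$. A decision rule $\delta$ assigns label $l$ to profile $t$ with probability $\delta(l|t)$, so that

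$$\hat R_k(\delta)=\sum_{t\in\mathcal T}\sum_{l\in\mathcal Y}L_{kl}\,\hat p_{kt}\,\delta(l|t).\tag{2}$$

Substituting (2) in (1) gives

$$\hat r(\pi,\delta)=\sum_{t\in\mathcal T}\sum_{l\in\mathcal Y}\xi_{lt}(\pi)\,\delta(l|t),\qquad\text{where}\quad \xi_{lt}(\pi):=\sum_{k\in\mathcal Y}L_{kl}\,\pi_k\,\hat p_{kt}.\tag{3}$$

### 2.2 Reminder on the deterministic criterion

The Bayes classifier $\delta^B_\pi$ assigns to each profile $t$ one label minimizing $\xi_{lt}(\pi)$, with ties broken in any fixed way. Let $V_B(\pi)=\hat r(\pi,\delta^B_\pi)$. By (1) and (3), every rule $\delta$ satisfies

$$V_B(\pi)=\sum_{t\in\mathcal T}\min_{l\in\mathcal Y}\xi_{lt}(\pi)\;\le\;\hat r(\pi,\delta)\;\le\;\max_{k\in\mathcal Y}\hat R_k(\delta).\tag{4}$$

Fix a maximizer $\bar\pi$ of the continuous function $V_B$ over $\mathbb S$. The *deterministic discrete minimax classifier* is $\delta^B_{\bar\pi}$. We denote its largest risk by

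$$M:=\max_{k\in\mathcal Y}\hat R_k(\delta^B_{\bar\pi}).$$

### 2.3 Can the proof be simpler?

The only earlier proof we know is the original one, which has two substantial steps.

The first step shows that acceptable temperatures exist. It proves that the softmin risk converges pointwise to $V_B$, treats ties by an interchange of limits, and then passes to a bound over the whole simplex (Gilet et al., 2024, Appendices B.2 and B.3). Proposition 1 below replaces all of this by one uniform inequality.

The second step shows that equalizing priors exist. It argues by analogy with the Poincaré–Miranda theorem (Gilet et al., 2024, Appendix B.4), a statement about cubes that is equivalent to Brouwer's fixed point theorem (Kulpa, 1997). That argument uses only continuity and boundary signs. Lemma 2 below uses the fact that the vector of risks is a gradient, so that taking a minimum is enough.

### 2.4 Scope of the present paper

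We prove the theorem together with all of its existence claims, for any $K$, $T$ and $L$, under the following assumptions.

**Assumption 1.** *The probabilities $\hat p_{kt}$ are fixed and do not vary with the priors.*

**Assumption 2.** *Let $\delta_\pi$ be the Bayes rule, or a softmin rule of Definition 1, fitted with priors $\pi\in\mathbb S$. Then for all $k\in\mathcal Y$,*

$$\pi_k=0\quad\Longrightarrow\quad\hat R_k(\delta_\pi)\ge\hat r(\pi,\delta_\pi).\tag{5}$$

Assumption 2 of Gilet et al. (2024) requires the same inequality for fitted classifiers whenever $\pi_k$ is below some $\varepsilon_k>0$, and also the reverse inequality for $\pi_k$ near $1$. It therefore implies ours. We use (5) only through the following lemma.

**Lemma 1.** *If $\delta_\pi$ satisfies (5) and $\max_k\hat R_k(\delta_\pi)\le\hat r(\pi,\delta_\pi)$, then $\delta_\pi$ is an equalizer.*

The proof, in Appendix A.1, is the classical averaging argument for least favorable priors.

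## 3 Softmin Discrete Minimax Theorem

We first find acceptable temperatures and then construct the equalizing priors.

### 3.1 Softmin rule and acceptable temperatures

**Definition 1** (Gilet et al., 2024). *For a temperature parameter $\lambda>0$ and priors $\pi\in\mathbb S$, the softmin rule and its average risk are*

$$\delta^\lambda_\pi(l|t)=\frac{e^{-\lambda\xi_{lt}(\pi)}}{\sum_{q\in\mathcal Y}e^{-\lambda\xi_{qt}(\pi)}},\qquad V_\lambda(\pi)=\hat r(\pi,\delta^\lambda_\pi).\tag{6}$$

This rule is almost Bayesian, uniformly in the priors.

**Proposition 1.** *For all $\lambda>0$ and $\pi\in\mathbb S$,*

$$0\le V_\lambda(\pi)-V_B(\pi)\le\frac{T(K-1)}{\lambda}.$$

The proof is given in Appendix A.2. As in Gilet et al. (2024), the sets of acceptable temperatures and acceptable priors are

$$\Lambda(\bar\pi)=\Big\{\lambda>0:V_B(\bar\pi)\le\max_{\pi\in\mathbb S}V_\lambda(\pi)\le M\Big\},\qquad \mathcal B_\lambda(\bar\pi)=\big\{\pi\in\mathbb S:V_B(\bar\pi)\le V_\lambda(\pi)\le M\big\}.$$

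**Corollary 1.** *Under Assumption 2, if $\delta^B_{\bar\pi}$ is not an equalizer, then $\gamma:=M-V_B(\bar\pi)$ is positive and $\Lambda(\bar\pi)$ contains every $\lambda\ge T(K-1)/\gamma$.*

The proof is given in Appendix A.3.

### 3.2 Construction of the equalizing priors

Fix $\lambda>0$ and define $G=(g_1,\dots,g_K)$ on $\mathbb S$ by

$$g_k(\pi)=\hat R_k(\delta^\lambda_\pi)-V_\lambda(\pi).$$

Since $V_\lambda(\pi)$ is a weighted average of the risks, $\delta^\lambda_\pi$ is an equalizer exactly when $G(\pi)=0$. To find a root, add up the logarithms of the denominators in (6):

$$F_\lambda(\pi):=\sum_{t\in\mathcal T}\log\sum_{l\in\mathcal Y}e^{-\lambda\xi_{lt}(\pi)}.\tag{7}$$

When $\pi$ moves toward the $k$-th vertex of the simplex, $F_\lambda$ changes at rate $-\lambda g_k(\pi)$. At a minimum, therefore, no class has a risk above the average.

**Lemma 2.** *For every $\lambda>0$, the function $F_\lambda$ attains its minimum over $\mathbb S$, and every minimizer $\pi^\star$ satisfies $\max_k\hat R_k(\delta^\lambda_{\pi^\star})\le V_\lambda(\pi^\star)$.*

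The computation is given in Appendix A.4. The main theorem follows.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\delta^B_{\bar\pi}$ is not an equalizer. Then:*

1. *The set $\Lambda(\bar\pi)$ is not empty.*
2. *For every $\lambda>0$, there exists $\pi^\star\in\mathbb S$ with $G(\pi^\star)=0$, that is, such that $\delta^\lambda_{\pi^\star}$ is an equalizer.*
3. *For every $\lambda\in\Lambda(\bar\pi)$, every root $\pi^\star$ of $G$ belongs to $\mathcal B_\lambda(\bar\pi)$ and satisfies*
$$\max_{k\in\mathcal Y}\hat R_k(\delta^\lambda_{\pi^\star})\le\max_{k\in\mathcal Y}\hat R_k(\delta^B_{\bar\pi}).$$

*Proof.* Item 1 follows from Corollary 1. For item 2, take a minimizer of $F_\lambda$ and apply Lemma 2, then Lemma 1. For item 3, use in turn (4), the equation $G(\pi^\star)=0$ and the definition of $\Lambda(\bar\pi)$:

$$V_B(\bar\pi)\le\max_{k\in\mathcal Y}\hat R_k(\delta^\lambda_{\pi^\star})=V_\lambda(\pi^\star)\le M.\qquad\square$$

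### 3.3 Resulting classifier

Lemma 2 and Proposition 1 do not use Assumption 2. Together with (4) and $V_B(\pi^\star)\le V_B(\bar\pi)$, they show that for every minimizer $\pi^\star$ of $F_\lambda$ and every rule $\delta$ on the same partition,

$$\max_k\hat R_k(\delta^\lambda_{\pi^\star})\le V_B(\bar\pi)+\frac{T(K-1)}\lambda\le\max_k\hat R_k(\delta)+\frac{T(K-1)}\lambda .$$

The resulting classifier is thus nearly minimax among all randomized rules on the partition. In the setting of Theorem 1, it is strictly better than $\delta^B_{\bar\pi}$ once $\lambda>T(K-1)/\gamma$.

Gilet et al. (2024) compute their priors by minimizing $\|G\|_2^2$, which need not be convex. The next proposition shows that minimizing (7) gives the same classifier through a convex problem.

**Proposition 2.** *For every $\lambda>0$, the function $F_\lambda$ is convex on $\mathbb S$. Under Assumption 2, its minimizers are exactly the roots of $G$, and they all define the same softmin rule.*

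The proof is given in Appendix A.5.

## 4 Examples

Theorem 1 uses condition (5) twice: for $\delta^\lambda_{\pi^\star}$ in item 2, and for $\delta^B_{\bar\pi}$ in item 1. We examine both uses for the 0-1 loss, $L_{kl}=\mathbb 1_{\{k\ne l\}}$.

### 4.1 The condition on the softmin rule holds automatically

Put $a_{lt}=\pi_l\hat p_{lt}$. For the 0-1 loss, $\delta^\lambda_\pi(l|t)$ is proportional to $e^{\lambda a_{lt}}$. It thus gives larger weights to larger values $a_{lt}$, so the weighted mean of these values is at least their plain mean. Hence

$$1-V_\lambda(\pi)=\sum_{t,l}a_{lt}\,\delta^\lambda_\pi(l|t)\ge\frac1K\sum_{t,l}a_{lt}=\frac1K.$$

If $\pi_k=0$, then label $k$ has the smallest weight on every profile, so $\delta^\lambda_\pi(k|t)\le1/K$. It follows that $\hat R_k(\delta^\lambda_\pi)\ge1-1/K\ge V_\lambda(\pi)$, which is (5). For this loss, Lemmas 1 and 2 therefore give a softmin equalizer on every dataset and at every temperature.

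### 4.2 The condition on the Bayes rule cannot be dropped

Take $K=T=3$, with $\hat p_{1\cdot}=\hat p_{2\cdot}=(\frac12,\frac12,0)$ and $\hat p_{3\cdot}=(0,0,1)$. Then $V_B(\pi)=\min(\pi_1,\pi_2)$, so $\bar\pi=(\frac12,\frac12,0)$. Break ties so that $\delta^B_{\bar\pi}$ assigns label $t$ to profile $t$. Its risks are $(\frac12,\frac12,0)$. It violates (5), is not an equalizer, and has $M=V_B(\bar\pi)$.

Every rule $\delta^\lambda_{\bar\pi}$ gives positive probability to the suboptimal label $3$ on profile $1$. Hence $V_\lambda(\bar\pi)>M$ for all $\lambda>0$, and $\Lambda(\bar\pi)$ is empty.

## 5 Conclusion

The class-conditional risks of the softmin rule form the gradient of an explicit function of the priors. Because of this, the theorem of Gilet et al. (2024) reduces to a first-order condition at a minimum, an averaging argument and the inequality $xe^{-x}\le1$. The same function shows that the softmin equalizer is unique at each temperature and can be computed by convex minimization.

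## Supplementary Material

## A Proofs of the paper

### A.1 Detailed proof of Lemma 1

The numbers $u_k=\hat r(\pi,\delta_\pi)-\hat R_k(\delta_\pi)$ are nonnegative by hypothesis, and $\sum_k\pi_ku_k=0$ by (1). Hence $u_k=0$ whenever $\pi_k>0$. When $\pi_k=0$, condition (5) gives $u_k\le0$, so again $u_k=0$. $\square$

### A.2 Detailed proof of Proposition 1

Put $d_{lt}=\xi_{lt}(\pi)-\min_q\xi_{qt}(\pi)\ge0$. Keeping only the largest term of the denominator in (6) gives $\delta^\lambda_\pi(l|t)\le e^{-\lambda d_{lt}}$. By (3) and (4),

$$0\le V_\lambda(\pi)-V_B(\pi)=\sum_{t,l}d_{lt}\,\delta^\lambda_\pi(l|t)\le\sum_{t,l}d_{lt}\,e^{-\lambda d_{lt}}.$$

The last sum has at most $T(K-1)$ nonzero terms. Each is at most $1/\lambda$, because $xe^{-x}\le1$. $\square$

### A.3 Detailed proof of Corollary 1

If $M\le V_B(\bar\pi)$, then Lemma 1 would make $\delta^B_{\bar\pi}$ an equalizer. Hence $\gamma>0$. For $\lambda\ge T(K-1)/\gamma$, Proposition 1 gives $V_B\le V_\lambda\le V_B+\gamma$ on $\mathbb S$. Taking maxima over $\mathbb S$ yields $V_B(\bar\pi)\le\max_{\mathbb S}V_\lambda\le M$. $\square$

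### A.4 Detailed proof of Lemma 2

Formula (7) defines a smooth function on $\mathbb R^K$, which attains its minimum over the compact set $\mathbb S$. Since $\partial\xi_{lt}/\partial\pi_k=L_{kl}\hat p_{kt}$, equations (6) and (2) give

$$\frac{\partial F_\lambda}{\partial\pi_k}(\pi)=-\lambda\sum_{t,l}L_{kl}\,\hat p_{kt}\,\delta^\lambda_\pi(l|t)=-\lambda\hat R_k(\delta^\lambda_\pi).\tag{8}$$

Let $\pi^\star$ be a minimizer and let $e_k$ be any vertex of $\mathbb S$. The segment from $\pi^\star$ to $e_k$ lies in $\mathbb S$, so

$$0\le\frac{d}{ds}\Big|_{s=0}F_\lambda\big(\pi^\star+s(e_k-\pi^\star)\big)=\lambda\Big(V_\lambda(\pi^\star)-\hat R_k(\delta^\lambda_{\pi^\star})\Big).\qquad\square$$

### A.5 Detailed proof of Proposition 2

Let $\pi,\pi'\in\mathbb S$, and write $\delta=\delta^\lambda_\pi$ and $\delta'=\delta^\lambda_{\pi'}$. By (8), (1) and (3),

$$\begin{aligned}\langle\nabla F_\lambda(\pi)-\nabla F_\lambda(\pi'),\,\pi-\pi'\rangle&=-\lambda\sum_{t,l}\big(\delta(l|t)-\delta'(l|t)\big)\big(\xi_{lt}(\pi)-\xi_{lt}(\pi')\big)\\&=\sum_{t,l}\big(\delta(l|t)-\delta'(l|t)\big)\big(\log\delta(l|t)-\log\delta'(l|t)\big).\end{aligned}\tag{9}$$

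In the second equality, the denominators of (6) contribute nothing, because $\sum_l(\delta(l|t)-\delta'(l|t))=0$ for each $t$. Every term of the last sum is nonnegative, and the sum vanishes only if $\delta=\delta'$. In particular, the derivative of $F_\lambda$ along any segment of $\mathbb S$ is nondecreasing, so $F_\lambda$ is convex.

Under Assumption 2, minimizers are roots by Lemmas 1 and 2. Conversely, at a root $\pi$, the gradient (8) is a multiple of $(1,\dots,1)$ and is thus orthogonal to $\pi'-\pi$ for every $\pi'\in\mathbb S$. By convexity, $\pi$ is a minimizer. Finally, if $\pi$ and $\pi'$ are both roots, the same orthogonality makes the left side of (9) vanish, so $\delta=\delta'$. $\square$
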